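\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title[Optimal PINN estimates for the heat-wave system]{Optimal error estimates for Physics-Informed Neural Networks applied to the heat-wave fluid-structure interaction system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
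We consider physics-informed neural networks (PINNs) for a heat equation and a wave equation coupled across a fixed interface. On Lipschitz domains, we prove that the usual least squares loss controls the fluid and structure velocities linearly, with a constant independent of the network. It does not control the elastic energy, and we identify the one interface norm that is missing. For networks bounded in $C^k$, we deduce an estimate of the energy error by the training error and by the numbers of interior, initial, boundary and interface quadrature points. It improves all five exponents in the main theorem of Geredeli, Rahman and Verma, for the same loss and the same quadrature rule, and it assumes no smoothness of the exact solution. We also prove that each of the five new exponents is optimal under the $C^k$ bound.
\end{abstract}
\maketitle

\section{Introduction}

The coupled heat-wave system is the basic linear model of fluid-structure interaction (FSI). Well-posedness and long time behavior for this model and for its Stokes analogue were studied in \cite{ZZ,AT}. Regularity is a more delicate matter, because the two equations have different scales. The hidden trace regularity of waves \cite{LLT} is a standard tool here; see \cite{BGLT,KT}, and \cite{Muha} for optimal results in one dimension. Difficulties in obtaining higher regularity in several dimensions are discussed in \cite{Rah}.

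A physics-informed neural network \cite{RPK} is trained by minimizing the residuals of a PDE at finitely many points. A common way to estimate its error, developed in \cite{MM,DJM}, is to combine an energy inequality with an error bound for the quadrature rule. This was done for wave equations in \cite{QZHD} and for two-phase and FSI problems in \cite{ZHS}. For single linear equations, sharper results are known. Zeinhofer, Masri and Mardal \cite{ZMM} use duality to obtain constants that do not depend on the network, and they show that $L^2$ boundary penalties weaken the norm in which the error is controlled. Bonito, DeVore, Petrova and Siegel \cite{BDPS} obtain optimal rates for the Poisson equation with a discrete $H^{1/2}$ boundary penalty. These estimates do not apply to a coupled problem, where the loss measures only the jumps across the interface and not the boundary data of either equation.

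The work closest to ours is that of Geredeli, Rahman and Verma \cite{GRV}. Let $\cE$ be the space-time energy error of a PINN for the heat-wave system, $E_T$ its training error, and $M_{PDE},M_{IC},M_{BC},M_{IF}$ the numbers of interior, initial, boundary and interface points of the midpoint rule. If the exact solution and the network are of class $C^4$, then \cite[Theorem 3.7]{GRV} states that
\begin{equation}\label{old}
\cE^2=O\Big(E_T+E_T^2+M_{PDE}^{-1/(d+1)}+M_{IC}^{-1/d}+M_{BC}^{-1/(2d)}+M_{IF}^{-1/(2d)}\Big).
\end{equation}
The constant depends on the network through its $C^4$ norm. We know of no better estimate for this system. It leaves three questions open.
\begin{itemize}
\item[\textbf{[Q1]}] Which part of the error is controlled by the generalization error alone, with no bound on the network?
\item[\textbf{[Q2]}] Can the exponents in \eqref{old} be improved without changing the loss or the quadrature rule?
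\item[\textbf{[Q3]}] What are the best possible exponents?
\end{itemize}

Theorem \ref{stab} answers \textbf{[Q1]} on Lipschitz domains in every dimension. Both velocities in $L^2$, and the displacement in $H^{1/2}$, are bounded linearly by the generalization error. To bound $\cE$, it is necessary and sufficient to control in addition an $H^{1/2}$ norm of the displacement mismatch on the interface.

Theorem \ref{main}, our main result, answers \textbf{[Q2]}. Under the hypotheses of \eqref{old} it gives
\begin{equation}\label{new}
\cE^2=O\Big(E_T^{7/4}+E_T^2+M_{PDE}^{-4/(d+1)}+M_{IC}^{-6/d}+M_{BC}^{-8/d}+M_{IF}^{-21/(4d)}\Big).
\end{equation}
For example, to reach $\cE\le\varepsilon$, the bound \eqref{old} asks for about $\varepsilon^{-4d}$ interface points, and \eqref{new} for about $\varepsilon^{-8d/21}$. The theorem covers every smoothness order $k\ge3$, and the exact solution need only have finite energy.

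Theorem \ref{sharp} answers \textbf{[Q3]}. Among estimates whose constant depends on the network only through its $C^k$ norm, none of the five exponents can be increased, for any quasi-uniform choice of nodes. We make no optimality claim for a single fixed architecture.

The main new step is an $L^2$ bound for the interface trace of the fluid error. We prove it by duality after a Laplace transform in time. At frequency $\zeta$, the structure perturbs the Neumann problem for the heat equation by a term of relative size $|\zeta|^{-1/2}$, which can be absorbed. The tools are classical: Rellich estimates for the heat and wave equations \cite{Brown,LLT}, duality for $L^2$ boundary data as in \cite{LLT,ZMM}, and a sampling inequality of the type in \cite{NWW,Mad,BDPS}, which replaces the quadrature error bound.

\medskip
\noindent\textbf{Plan of the Paper.} The model is described below, and Section \ref{prelim} collects the known results that we use. Section \ref{NN} sets up the PINN and proves the upper bounds. Section \ref{opt} constructs examples which show that they are optimal. Three auxiliary lemmas are proved in the Appendix.

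\subsection{The Coupled Heat-Wave Problem}
Let $d\ge2$ and $T>0$. Let $\Omega$ and $\Omega_s$ be bounded Lipschitz domains in $\R^d$ with $\overline\Omega_s\subset\Omega$. The structure occupies $\Omega_s$ and the fluid occupies the domain $\Omega_f=\Omega\setminus\overline\Omega_s$. We write $\Gamma_s=\partial\Omega_s$ for the interface, $\Gamma_f=\partial\Omega$ for the outer boundary, and $\nu$ for the unit normal pointing out of $\Omega_f$. For $j\in\{f,s\}$, put $Q_j=(0,T)\times\Omega_j$ and $\Sigma_j=(0,T)\times\Gamma_j$. The fluid velocity $u$ and the displacement $w$ solve
\begin{equation}\label{sys}
\left\{
\begin{aligned}
u_t-\Delta u&=f_1&&\text{in }Q_f,\\
w_{tt}-\Delta w+w&=f_2&&\text{in }Q_s,\\
u&=0&&\text{on }\Sigma_f,\\
u=w_t,\qquad\partial_\nu u&=\partial_\nu w&&\text{on }\Sigma_s,\\
(w,w_t,u)|_{t=0}&=(w_0,w_{01},u_0).
\end{aligned}\right.
\end{equation}
Here $f_1\in L^2(Q_f)$, $f_2\in L^2(Q_s)$, and the initial data belong to the energy space
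\[
\mathbf H=H^1(\Omega_s)\times L^2(\Omega_s)\times L^2(\Omega_f).
\]
In \cite{GRV} the unknowns take values in $\R^d$. Their components do not interact, so we write all proofs for scalar functions.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|_D$ for the norm of $L^2(D)$ and $\nabla_\Gamma$ for the tangential gradient. Normal derivatives of $H^1$ functions with Laplacian in $L^2$ are taken in $H^{-1/2}$, with bilinear pairing $\langle\cdot,\cdot\rangle$. Let $\mathbf A(z_1,z_2,v)=(z_2,\Delta z_1-z_1,\Delta v)$, with domain
\begin{multline*}
D(\mathbf A)=\big\{(z_1,z_2,v)\in H^1(\Omega_s)\times H^1(\Omega_s)\times H^1(\Omega_f):\ \Delta z_1\in L^2,\ \Delta v\in L^2,\\
v=0\text{ on }\Gamma_f,\quad v=z_2\text{ and }\partial_\nu v=\partial_\nu z_1\text{ on }\Gamma_s\big\}.
\end{multline*}
For $X=(z_1,z_2,v)\in D(\mathbf A)$, Green's formula gives $\Re(\mathbf AX,X)_{\mathbf H}=-\|\nabla v\|_{\Omega_f}^2$. The operator $I-\mathbf A$ is onto, by the Lax--Milgram lemma in $H^1_0(\Omega)$ for the function equal to $v$ in $\Omega_f$ and to $z_2$ in $\Omega_s$. Both steps need only Lipschitz boundaries. The Lumer--Phillips theorem thus gives the following well-known result; see \cite{ZZ,AT}.

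\begin{theorem}\label{wp}
The operator $\mathbf A$ generates a contraction semigroup on $\mathbf H$. Let $X=(w,w_t,u)\in C([0,T];\mathbf H)$ be the mild solution of \eqref{sys}, and let $F=(0,f_2,f_1)$. Then
\[
\sup_{t\le T}\|X(t)\|_{\mathbf H}+\|\nabla u\|_{Q_f}\le C\big(\|X(0)\|_{\mathbf H}+\|F\|_{L^1(0,T;\mathbf H)}\big)
\]
with an absolute constant $C$. Moreover, $t\mapsto\int_0^tX$ is continuous into $D(\mathbf A)$, and
\begin{equation}\label{mild}
X(t)-X(0)=\mathbf A\int_0^tX+\int_0^tF.
\end{equation}
\end{theorem}

By the exact solution we always mean this mild solution. We also use three facts from elliptic theory.

\begin{theorem}\label{ell}
Let $D$ be a bounded Lipschitz domain with outer normal $n$, and let $\varphi\in H^1(D)$ with $\Delta\varphi\in L^2(D)$.
\begin{enumerate}
\item[(a)] The trace of $\varphi$ is in $H^1(\partial D)$ if and only if $\partial_n\varphi\in L^2(\partial D)$.
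\item[(b)] In that case, for every real $\mathbf m\in C^\infty(\overline D;\R^d)$,
\begin{multline}\label{rellich}
\int_{\partial D}\Big[(\mathbf m\cdot n)\big(|\partial_n\varphi|^2-|\nabla_\Gamma\varphi|^2\big)+2\Re\big(\partial_n\varphi\;\mathbf m\cdot\nabla_\Gamma\bar\varphi\big)\Big]\\
=2\Re\int_D\Delta\varphi\;\mathbf m\cdot\nabla\bar\varphi+O\big(\|\mathbf m\|_{C^1}\|\nabla\varphi\|_D^2\big).
\end{multline}
\item[(c)] If $\Delta\varphi=0$, then $\|\varphi\|_{H^{1/2}(D)}\le C_D\|\varphi\|_{\partial D}$.
\end{enumerate}
\end{theorem}

Part (a) is Ne\v cas' theorem \cite[Theorem 4.24]{McL}. Part (b) is the Rellich identity, which extends from smooth functions by the density result in \cite{CD}; see also \cite[Appendix A]{MS}. Part (c) is in \cite[Section 5]{JK}, and we use it only for the $H^{1/2}(\Omega_s)$ term in \eqref{lin}. Recall that a Lipschitz domain admits a smooth field with $\mathbf m\cdot n\ge c>0$ almost everywhere on its boundary.

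\section{Neural Network Approximation of the System \eqref{sys}}\label{NN}

\begin{definition}
Let $\sigma:\R\to\R$ be an activation function, applied componentwise. A network of depth $L$ is a map
\[
\varPhi_\theta=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1
\]
on $\R^{d+1}$, where the $A_j$ are affine and $\theta$ lists their coefficients. As in \cite{GRV}, $\Theta_{L,W,R}$ is the set of parameters with hidden widths at most $W$ and coefficients in $[-R,R]$. The first half of the output, restricted to $Q_f$, is $u_\theta$. The second half, restricted to $Q_s$, is $w_\theta$.
\end{definition}

\subsection{Quadrature rules}
Let $\Lambda$ be one of the sets $Q_f,Q_s,\Omega_f,\Omega_s,\Sigma_f,\Sigma_s$, and let $m$ be its dimension. A rule on $\Lambda$ consists of finitely many nodes $p_n\in\Lambda$ and weights $\omega_n>0$. We write
\[
[g]_\Lambda^2=\sum_n\omega_n|g(p_n)|^2 .
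\]
A constant $c_0>0$ is fixed throughout.

\begin{definition}
A rule has \emph{resolution} $h\in(0,1]$ if, for every $p\in\Lambda$, the nodes in the ball $B(p,h)$ have total weight at least $c_0h^m$. It is \emph{quasi-uniform} if, in addition, distinct nodes are at distance at least $c_0h$ and $\sum_n\omega_n\le1/c_0$.
\end{definition}

No order of accuracy is required of the rule. For a suitable $c_0$, the midpoint rules of \cite{GRV} with $M$ points are quasi-uniform with $h\asymp M^{-1/m}$ once $M$ is large. Indeed, if $h$ is a large fixed multiple of the grid spacing, then $\Lambda\cap B(p,h)$ contains a full cell, by the cone property of Lipschitz domains.

A training set $S$ consists of rules of resolution $h_{PDE}$ on $Q_f$ and $Q_s$, $h_{IC}$ on $\Omega_f$ and $\Omega_s$, $h_{BC}$ on $\Sigma_f$, and $h_{IF}$ on $\Sigma_s$. For the midpoint rules,
\begin{equation}\label{hM}
h_{PDE}\asymp M_{PDE}^{-1/(d+1)},\qquad h_{IC}\asymp M_{IC}^{-1/d},\qquad h_{BC}\asymp M_{BC}^{-1/d},\qquad h_{IF}\asymp M_{IF}^{-1/d}.
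\end{equation}

\subsection{Physics-Informed Neural Networks}
The residuals of the pair $(u_\theta,w_\theta)$ are
\begin{align*}
\text{Interior:}\quad&\cR_u=\partial_tu_\theta-\Delta u_\theta-f_1,\qquad\cR_w=\partial_t^2w_\theta-\Delta w_\theta+w_\theta-f_2,\\
\text{Boundary:}\quad&\cR_{BC}=u_\theta|_{\Sigma_f},\\
\text{Interface:}\quad&\cR_{IF1}=(u_\theta-\partial_tw_\theta)|_{\Sigma_s},\qquad\cR_{IF2}=(\partial_\nu u_\theta-\partial_\nu w_\theta)|_{\Sigma_s},\\
\text{Initial:}\quad&\cR_{IC1}=w_\theta(0)-w_0,\qquad\cR_{IC2}=\partial_tw_\theta(0)-w_{01},\qquad\cR_{IC3}=u_\theta(0)-u_0.
\end{align*}

\begin{definition}[Generalization and Training Errors]
Following \cite{GRV}, the generalization error $E_G$ is defined by
\begin{multline*}
E_G^2=\|\cR_u\|_{Q_f}^2+\|\cR_w\|_{Q_s}^2+\|\cR_{BC}\|_{\Sigma_f}^2+\|\cR_{IF1}\|_{\Sigma_s}^2+\|\cR_{IF2}\|_{\Sigma_s}^2\\
+\|\cR_{IC1}\|_{\Omega_s}^2+\|\nabla\cR_{IC1}\|_{\Omega_s}^2+\|\cR_{IC2}\|_{\Omega_s}^2+\|\cR_{IC3}\|_{\Omega_f}^2 .
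\end{multline*}
The training error $E_T=E_T(\theta,S)$ is obtained by replacing each $\|\cdot\|_\Lambda$ with $[\,\cdot\,]_\Lambda$.
\end{definition}

With $\hat u=u_\theta-u$ and $\hat w=w_\theta-w$, the energy error in \eqref{old} is
\[
\cE^2=\|\hat u\|_{Q_f}^2+\|\hat w_t\|_{Q_s}^2+\|\hat w\|_{L^2(0,T;H^1(\Omega_s))}^2 .
\]
We also introduce the \emph{displacement mismatch}
\begin{equation}\label{rho}
\rho(t)=\int_0^t\cR_{IF1}(\tau)\,d\tau=\Big(\int_0^tu_\theta(\tau)\,d\tau-w_\theta(t)+w_\theta(0)\Big)\Big|_{\Gamma_s}.
\end{equation}
The following theorem answers \textbf{[Q1]}.

\begin{theorem}\label{stab}
There is a constant $C$, depending only on $T$ and the Lipschitz domains $\Omega_f,\Omega_s$, such that every pair $(u_\theta,w_\theta)\in C^2(\overline Q_f)\times C^2(\overline Q_s)$ satisfies
\begin{equation}\label{lin}
\|\hat u\|_{Q_f}+\sup_{t\le T}\Big(\|\hat w_t(t)\|_{\Omega_s}+\|\hat w(t)\|_{H^{1/2}(\Omega_s)}\Big)\le CE_G
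\end{equation}
and
\begin{equation}\label{two}
C^{-1}(E_G+\cE)\le E_G+\|\rho\|_{L^2(0,T;H^{1/2}(\Gamma_s))}\le C(E_G+\cE).
\end{equation}
\end{theorem}

\begin{proof}
The proof has four parts.

\medskip\noindent\textbf{Part I: a stationary estimate.}
We claim that there are $\gamma\ge1$ and $C$, depending only on the domains, with the following property. Let $\Re\zeta=\gamma$, and let $v\in H^1(\Omega_f)$ and $z\in H^1(\Omega_s)$ solve
\begin{equation}\label{stat}
\begin{gathered}
\Delta v=\zeta v\ \text{ in }\Omega_f,\qquad\Delta z=(\zeta^2+1)z\ \text{ in }\Omega_s,\qquad v=b\ \text{ on }\Gamma_f,\\
v-\zeta z=r,\qquad\partial_\nu v-\partial_\nu z=q\quad\text{on }\Gamma_s,
\end{gathered}
\end{equation}
with $b,r,q$ in $L^2$. Then
\begin{equation}\label{statest}
N:=\big(\|v\|_{\Omega_f}^2+\|v\|_{\Gamma_s}^2\big)^{1/2}\le C\big(\|b\|_{\Gamma_f}+\|r\|_{\Gamma_s}+\|q\|_{\Gamma_s}\big).
\end{equation}

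In this part, all constants are uniform over $\Re\zeta\ge1$. Let $\varphi$ and then $\psi$ solve
\begin{align*}
&\zeta\varphi-\Delta\varphi=\bar v\ \text{ in }\Omega_f,\qquad\partial_\nu\varphi=\bar v\ \text{ on }\Gamma_s,\qquad\varphi=0\ \text{ on }\Gamma_f,\\
&\Delta\psi=(\zeta^2+1)\psi\ \text{ in }\Omega_s,\qquad\psi=\varphi\ \text{ on }\Gamma_s.
\end{align*}
By Lemmas \ref{heat} and \ref{wave} in the Appendix,
\begin{equation}\label{dual}
\|\partial_\nu\varphi\|_{\Gamma_f}+\|\varphi\|_{\Gamma_s}\le CN,\qquad
\|\partial_\nu\psi\|_{\Gamma_s}\le C\big(\|\nabla_\Gamma\varphi\|_{\Gamma_s}+|\zeta|\,\|\varphi\|_{\Gamma_s}\big)\le C|\zeta|^{1/2}N.
\end{equation}
Green's second formula in $\Omega_f$ and in $\Omega_s$ gives
\[
N^2=\langle\partial_\nu v,\varphi\rangle_{\Gamma_s}-\int_{\Gamma_f}b\,\partial_\nu\varphi,\qquad
\langle\partial_\nu z,\varphi\rangle_{\Gamma_s}=\int_{\Gamma_s}z\,\partial_\nu\psi .
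\]
The two interface conditions therefore yield
\[
N^2=\int_{\Gamma_s}q\varphi-\int_{\Gamma_f}b\,\partial_\nu\varphi+\frac1\zeta\int_{\Gamma_s}(v-r)\,\partial_\nu\psi .
\]
By \eqref{dual},
\[
N^2\le CN\big(\|b\|_{\Gamma_f}+\|q\|_{\Gamma_s}\big)+C|\zeta|^{-1/2}N\big(N+\|r\|_{\Gamma_s}\big).
\]
We fix $\gamma$ so that $C\gamma^{-1/2}\le1/2$, and \eqref{statest} follows.

\medskip\noindent\textbf{Part II: the fluid velocity and its trace.}
Let $X_\theta=(w_\theta,\partial_tw_\theta,u_\theta)$. Let $X^*$ be the mild solution of \eqref{sys} with initial data $X_\theta(0)$ and sources $f_1+\cR_u$, $f_2+\cR_w$. By Theorem \ref{wp},
\begin{equation}\label{easy}
\sup_{t\le T}\|X^*(t)-(w,w_t,u)(t)\|_{\mathbf H}\le CE_G .
\end{equation}
It remains to estimate $(z,z_t,v):=X_\theta-X^*$, which vanishes at $t=0$. Continue this triple to $t>T$ by applying $e^{(t-T)\mathbf A}$ to its value at $T$. Extend $b=\cR_{BC}$, $r=\cR_{IF1}$ and $q=\cR_{IF2}$ by zero for $t>T$, and put $V=\int_0^tv$, $Z=\int_0^tz$. By \eqref{mild}, for all $t\ge0$,
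\begin{equation}\label{integ}
\begin{gathered}
\Delta V=v,\qquad\Delta Z-Z=z_t,\qquad V=\int_0^tb\ \text{ on }\Gamma_f,\\
V-z=\int_0^tr,\qquad\partial_\nu V-\partial_\nu Z=\int_0^tq\quad\text{on }\Gamma_s .
\end{gathered}
\end{equation}
The triple is bounded in $\mathbf H$, and $e^{-\gamma t}v\in L^2(0,\infty;H^1(\Omega_f))$. We may thus take Laplace transforms in \eqref{integ} on the line $\Re\zeta=\gamma$. The transforms of $v,z,b,r,q$ satisfy \eqref{stat}. Hence \eqref{statest} and Plancherel's theorem give
\begin{equation}\label{trace}
\|v\|_{Q_f}+\|v\|_{\Sigma_s}\le Ce^{\gamma T}\big(\|b\|_{\Sigma_f}+\|r\|_{\Sigma_s}+\|q\|_{\Sigma_s}\big)\le CE_G .
\end{equation}
In particular, by \eqref{integ},
\begin{equation}\label{g}
z(t)|_{\Gamma_s}=\int_0^tg,\qquad\text{where }g=v-r\text{ satisfies }\|g\|_{\Sigma_s}\le CE_G .
\end{equation}

\medskip\noindent\textbf{Part III: the structure velocity.}
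We use transposition, as in \cite{LLT}. Let $(e_j)$ be a real orthonormal basis of $L^2(\Omega_s)$ with $e_j\in H^1_0(\Omega_s)$ and $(1-\Delta)e_j=\mu_j^2e_j$, $\mu_j>1$. Let $P$ be the orthogonal projection of $H^1(\Omega_s)$ onto $H^1_0(\Omega_s)$. Put $\beta_j=(z_t,e_j)_{L^2}$. By \eqref{integ}, $\beta_j=-(Z,e_j)_{H^1}$, and so
\[
\beta_j'=-(z,e_j)_{H^1}=-\mu_j^2(z,e_j)_{L^2}+\int_{\Gamma_s}z\,\partial_\nu e_j,\qquad
\beta_j''+\mu_j^2\beta_j=\int_{\Gamma_s}g\,\partial_\nu e_j .
\]
Since $\beta_j(0)=\beta_j'(0)=0$,
\[
c_j(t):=\mu_j^{-1}\beta_j'(t)+i\beta_j(t)=\int_0^t\!\!\int_{\Gamma_s}g(\tau)\,\mu_j^{-1}e^{i\mu_j(t-\tau)}\partial_\nu e_j\,d\Gamma\,d\tau .
\]
The functions $e_j/\mu_j$ form an orthonormal basis of $H^1_0(\Omega_s)$. Therefore
\[
\sum_j|c_j(t)|^2=\|z_t(t)\|_{\Omega_s}^2+\|Pz(t)\|_{H^1(\Omega_s)}^2 .
\]
Fix $t\le T$ and a finite sequence $(a_j)$ with $\sum|a_j|^2=1$. Let $\psi(\tau)=\sum_ja_j\mu_j^{-1}e^{i\mu_j(t-\tau)}e_j$. Take $\chi\in C_c^\infty(-1,T+1)$ with $\chi=1$ on $[0,T]$. Then
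\[
(\partial_\tau^2+1-\Delta)(\chi\psi)=\chi''\psi+2\chi'\psi_\tau
\]
has norm at most $C$ in $L^2(\R\times\Omega_s)$. Apply Lemma \ref{wave}, with zero boundary data, to the two-sided Laplace transform of $\chi\psi$ on $\Re\zeta=1$. Plancherel's theorem gives $\|\partial_\nu\psi\|_{\Sigma_s}\le C$. Thus $|\sum_ja_jc_j(t)|\le C\|g\|_{\Sigma_s}$, and by \eqref{g},
\begin{equation}\label{Pz}
\sup_{t\le T}\Big(\|z_t(t)\|_{\Omega_s}+\|Pz(t)\|_{H^1(\Omega_s)}+\|z(t)\|_{\Gamma_s}\Big)\le CE_G .
\end{equation}

The function $z_1=(I-P)z(t)$ solves $\Delta z_1=z_1$ and has the same trace as $z(t)$. Let $z_2$ be the harmonic function with this trace. Then $z_1-z_2\in H^1_0(\Omega_s)$ and $(1-\Delta)(z_1-z_2)=-z_2$, so $\|z_1-z_2\|_{H^1}\le\|z_2\|_{\Omega_s}$. Theorem \ref{ell}(c) now gives $\|z_1\|_{H^{1/2}(\Omega_s)}\le C\|z(t)\|_{\Gamma_s}$. Together with \eqref{easy}, \eqref{trace} and \eqref{Pz}, this proves \eqref{lin}.

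\medskip\noindent\textbf{Part IV: the elastic energy.}
Let $\eta\in C^\infty(\overline\Omega_f)$ be equal to $1$ near $\Gamma_s$ and to $0$ near $\Gamma_f$. Testing $\Delta V=v$ with $\eta^2V$ at a fixed time gives
\[
\|\nabla(\eta V)\|_{\Omega_f}^2=\|V\nabla\eta\|_{\Omega_f}^2-\int_{\Omega_f}\eta^2vV+\langle\partial_\nu V,\eta V\rangle_{\Gamma_s}.
\]
By the trace theorem and Young's inequality,
\[
\|V\|_{H^{1/2}(\Gamma_s)}\le C\big(\|V\|_{\Omega_f}+\|v\|_{\Omega_f}+\|\partial_\nu V\|_{H^{-1/2}(\Gamma_s)}\big).
\]
We have $\|V\|_{\Omega_f}\le CE_G$ by \eqref{trace}. By \eqref{integ}, the last term is at most $C(\|Z\|_{H^1}+\|z_t\|_{\Omega_s}+\|q\|_{\Sigma_s})$. Using \eqref{Pz}, we obtain
\begin{equation}\label{V}
\|V(t)\|_{H^{1/2}(\Gamma_s)}\le C\Big(E_G+\|v(t)\|_{\Omega_f}+\int_0^t\|z\|_{H^1(\Omega_s)}\Big),\qquad t\le T.
\end{equation}
Now $(I-P)z(t)$ is the extension of $z(t)|_{\Gamma_s}=V(t)-\rho(t)$ with least $H^1$ norm. Hence \eqref{Pz} and \eqref{V} imply
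\[
\|z(t)\|_{H^1(\Omega_s)}\le C\Big(E_G+\|v(t)\|_{\Omega_f}+\|\rho(t)\|_{H^{1/2}(\Gamma_s)}+\int_0^t\|z\|_{H^1(\Omega_s)}\Big).
\]
Gr\"onwall's inequality and \eqref{trace} give
\[
\|z\|_{L^2(0,T;H^1(\Omega_s))}\le C\big(E_G+\|\rho\|_{L^2(0,T;H^{1/2}(\Gamma_s))}\big).
\]
Conversely, the identity $\rho=V-z$ on $\Gamma_s$, together with \eqref{V} and \eqref{trace}, gives
\[
\|\rho\|_{L^2(0,T;H^{1/2}(\Gamma_s))}\le C\big(E_G+\|z\|_{L^2(0,T;H^1(\Omega_s))}\big).
\]
In view of \eqref{easy} and \eqref{lin}, these two bounds prove \eqref{two}.
\end{proof}

We turn to \textbf{[Q2]}. The midpoint rule on a curved domain is in general only first order accurate. However, we do not need $E_T$ to approximate $E_G$. An upper bound for $E_G$ up to a constant factor is enough, and such a bound holds to higher order. The next lemma is a variant of the sampling inequalities in \cite{NWW,Mad}; we include a proof for our class of rules.

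\begin{lemma}\label{samp}
Let $j\ge1$ be an integer. If $\Lambda$ is $\Sigma_f$ or $\Sigma_s$, assume that the boundary is of class $C^j$. Then every rule of resolution $h$ and every $g\in C^j(\overline\Lambda)$ satisfy
\[
\|g\|_\Lambda\le C\big([g]_\Lambda+h^j\|g\|_{C^j(\overline\Lambda)}\big),\qquad C=C(\Lambda,j,c_0).
\]
\end{lemma}

\begin{proof}
First let $\Lambda$ be a Lipschitz domain in $\R^m$. By Whitney's theorem, $g$ extends to $C^j(\R^m)$ with comparable norm. Put $\ell=Ah$, where the constant $A$ is chosen below. We may assume that $\ell$ is small, since the claim is trivial when $h$ is bounded below.

Fix $p\in\Lambda$, and let $\Pi$ be the Taylor polynomial of $g$ at $p$ of degree $j-1$. Then $|g-\Pi|\le C\ell^j\|g\|_{C^j}$ on $B(p,\ell)$. By the cone property, $\Lambda\cap B(p,\ell)$ contains a ball $B(p',2\kappa\ell)$ with $\kappa=\kappa(\Lambda)>0$. Let $p''$ maximize $|\Pi|$ on $\overline B(p',\kappa\ell)$. By scaling and the equivalence of norms on polynomials of degree less than $j$,
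\[
|\Pi|+\ell|\nabla\Pi|\le C_1|\Pi(p'')|\quad\text{on }B(p,\ell),\qquad C_1=C_1(m,j,\kappa).
\]
Choose $A=\max(2C_1,1/\kappa)$. Then $B(p'',h)\subset\Lambda\cap B(p,\ell)$, and $|\Pi|\ge|\Pi(p'')|/2$ on $B(p'',h)$. So every node $p_n\in B(p'',h)$ satisfies
\[
|g(p)|=|\Pi(p)|\le2C_1|\Pi(p_n)|\le2C_1|g(p_n)|+Ch^j\|g\|_{C^j}.
\]
These nodes have total weight at least $c_0h^m$. Squaring and averaging over them, we get
\[
|g(p)|^2\le Ch^{-m}\sum_{|p_n-p|\le Ch}\omega_n|g(p_n)|^2+Ch^{2j}\|g\|_{C^j}^2 .
\]
Integration in $p$ gives the claim. The pointwise bound is local. On $\Sigma_f$ and $\Sigma_s$ it follows by the same argument in finitely many $C^j$ charts, which change $h$ and $c_0$ only by constant factors.
\end{proof}

For an integer $k\ge3$, define
\begin{multline*}
K=\|u_\theta\|_{C^k(\overline Q_f)}+\|w_\theta\|_{C^k(\overline Q_s)}+\|f_1\|_{C^{k-2}(\overline Q_f)}+\|f_2\|_{C^{k-2}(\overline Q_s)}\\
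+\|w_0\|_{C^k(\overline\Omega_s)}+\|w_{01}\|_{C^{k-1}(\overline\Omega_s)}+\|u_0\|_{C^{k-1}(\overline\Omega_f)}.
\end{multline*}
We can now state the main result.

\begin{theorem}\label{main}
Let $d\ge2$, $k\ge3$ and $\alpha=1-\frac1{2k}$. Assume that $\Gamma_f$, $\Gamma_s$ and $\sigma$ are of class $C^k$, and that the data belong to the spaces appearing in $K$. Then every network and every training set satisfy
\begin{equation}\label{mainest}
\cE\le C\Big(E_T+K^{1-\alpha}[\cR_{IF1}]_{\Sigma_s}^{\alpha}+K\big(h_{PDE}^{k-2}+h_{IC}^{k-1}+h_{BC}^{k}+h_{IF}^{(k-1)\alpha}\big)\Big).
\end{equation}
Moreover, $E_G$ and the left-hand side of \eqref{lin} are at most
\begin{equation}\label{EG}
C\Big(E_T+K\big(h_{PDE}^{k-2}+h_{IC}^{k-1}+h_{BC}^{k}+h_{IF}^{k-1}\big)\Big).
\end{equation}
The constant $C$ depends only on the domains, $T$, $k$ and $c_0$. In particular, for the midpoint rules and uniformly in $\theta\in\Theta_{L,W,R}$,
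\begin{equation}\label{mainM}
\cE^2=O\Big(E_T^{2-\frac1k}+E_T^2+M_{PDE}^{-\frac{2(k-2)}{d+1}}+M_{IC}^{-\frac{2(k-1)}d}+M_{BC}^{-\frac{2k}d}+M_{IF}^{-\frac{(k-1)(2k-1)}{kd}}\Big).
\end{equation}
\end{theorem}

\begin{remark}
No compatibility condition is imposed on the data, so the exact solution need not be smooth. If it is of class $C^4$, as assumed in \cite{GRV}, then the data are admissible for $k=4$, and \eqref{mainM} becomes \eqref{new}. For smooth boundaries, smooth data and $\sigma=\tanh$, every $k$ is allowed. An explicit bound for $\|\varPhi_\theta\|_{C^k}$ in terms of $L$, $W$, $R$ is given in \cite[Lemma 3.4]{GRV}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Part I: the residuals.} The following norms are at most $CK$:
\begin{itemize}
\item the $C^{k-2}$ norms of $\cR_u$ and $\cR_w$;
\item the $C^{k-1}$ norms of $\cR_{IC1}$, $\nabla\cR_{IC1}$, $\cR_{IC2}$, $\cR_{IC3}$, $\cR_{IF1}$ and $\cR_{IF2}$;
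\item the $C^k$ norm of $\cR_{BC}$.
\end{itemize}
Lemma \ref{samp}, applied to each of them, bounds $E_G$ by \eqref{EG}. By Theorem \ref{stab}, the left-hand side of \eqref{lin} obeys the same bound. We record separately that
\begin{equation}\label{r}
\|\cR_{IF1}\|_{\Sigma_s}\le C\big([\cR_{IF1}]_{\Sigma_s}+Kh_{IF}^{k-1}\big).
\end{equation}

\medskip\noindent\textbf{Part II: the displacement mismatch.}
The first formula in \eqref{rho} gives $\|\rho(t)\|_{\Gamma_s}\le T^{1/2}\|\cR_{IF1}\|_{\Sigma_s}$. The second contains no derivative of the network, so $\|\rho(t)\|_{H^k(\Gamma_s)}\le CK$. By interpolation and \eqref{r},
\[
\|\rho(t)\|_{H^{1/2}(\Gamma_s)}\le C\|\rho(t)\|_{\Gamma_s}^{\alpha}\|\rho(t)\|_{H^k(\Gamma_s)}^{1-\alpha}
\le C\Big(K^{1-\alpha}[\cR_{IF1}]_{\Sigma_s}^{\alpha}+Kh_{IF}^{(k-1)\alpha}\Big).
\]

\medskip\noindent\textbf{Part III: conclusion.}
Insert the bounds of Parts I and II into \eqref{two}. Since $h_{IF}\le1$, this gives \eqref{mainest}. Finally, $[\cR_{IF1}]_{\Sigma_s}\le E_T$, and $K$ is bounded on $\Theta_{L,W,R}$ by compactness. Squaring \eqref{mainest} and using \eqref{hM} gives \eqref{mainM}.
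\end{proof}

\begin{remark}
One extra term in the loss makes the energy estimate linear. By \eqref{rho} and \eqref{two},
\[
\cE\le C\big(E_G+\|\nabla_\Gamma\cR_{IF1}\|_{\Sigma_s}\big)
\]
on Lipschitz domains, with $C$ independent of the network. Under the hypotheses of Theorem \ref{main}, Lemma \ref{samp} turns this into
\[
\cE\le C\Big(E_T+[\nabla_\Gamma\cR_{IF1}]_{\Sigma_s}+K\big(h_{PDE}^{k-2}+h_{IC}^{k-1}+h_{BC}^{k}+h_{IF}^{k-2}\big)\Big).
\]
The $L^2$ penalties on the outer boundary and on the flux need no change.
\end{remark}

\section{Optimality of the Estimates}\label{opt}

In this section $\Gamma_f$ and $\Gamma_s$ are of class $C^\infty$, $k\ge3$, and $\sigma\in C^k(\R)$ is not a polynomial. The test problem is \eqref{sys} with zero data, so the exact solution is zero.

\begin{theorem}\label{sharp}
\textup{(a)} For every $\vartheta\in(\frac12,1]$, there is a sequence of networks with $E_G\to0$ and $\|\hat w\|_{L^2(0,T;H^\vartheta(\Omega_s))}\to\infty$.

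\textup{(b)} For each of the four groups $PDE$, $IC$, $BC$, $IF$, fix any sequence of quasi-uniform rules with resolutions tending to zero. Suppose that, for some $C$ and some positive exponents,
\begin{equation}\label{hyp}
\cE\le C\big(E_T^{a_0}+h_{PDE}^{a_{PDE}}+h_{IC}^{a_{IC}}+h_{BC}^{a_{BC}}+h_{IF}^{a_{IF}}\big)
\end{equation}
for all networks with $K\le1$ and all combinations of these rules. Then
\[
a_0\le1-\frac1{2k},\qquad a_{PDE}\le k-2,\qquad a_{BC}\le k,\qquad a_{IF}\le(k-1)\Big(1-\frac1{2k}\Big).
\]
If $T$ is less than the inradius of $\Omega_s$, then also $a_{IC}\le k-1$.
\end{theorem}

When $K\le1$ and the rules are quasi-uniform, $E_T$ is bounded. So Theorem \ref{main} gives \eqref{hyp} with equality in all five conditions. Part (a) shows that the index $1/2$ in \eqref{lin} is optimal. It also shows that the constant in the energy estimate \cite[Theorem 3.3]{GRV}, which absorbs higher norms of the error, must depend on the network.

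The rest of this section proves Theorem \ref{sharp}. As usual in optimal recovery (see \cite{BDPS}), we construct functions whose residuals are negligible at the nodes. Here they must also solve all the other equations of \eqref{sys} to high order.

\medskip\noindent\textbf{Reduction to smooth pairs.}
Networks of depth two are dense in $C^k$ on compact sets \cite[Theorem 4.1]{Pin}. For a fixed training set, all quantities in the theorem are continuous in the $C^k$ norm. We may therefore use arbitrary smooth pairs $(u,w)$ in place of networks. We may also use complex pairs, and pass to the real or the imaginary part, whichever has the larger error.

Fix one of the four groups, with resolution $h$ and exponent $a_*$ in \eqref{hyp}, and fix $m_1\ge0$ and $m_2\in\R$. Suppose that for every $N$ there are smooth pairs, indexed by $h$, with the following properties for small $h$:
\begin{equation}\label{fool}
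\begin{gathered}
K\le C_Nh^{-m_1},\qquad\cE\ge c_Nh^{-m_2},\\
\text{the residuals of this group are $O(h^N)$ at its nodes,}\\
\text{all other residuals are $O(h^N)$ everywhere.}
\end{gathered}
\end{equation}
Here $\nabla\cR_{IC1}$ counts as a residual. Multiply the pair by $h^{m_1}/C_N$, apply \eqref{hyp}, and let the other three resolutions tend to zero. This gives $h^{m_1-m_2}\le C_N'(h^{Na_0}+h^{a_*})$. Taking $N$ large and letting $h\to0$, we conclude that
\begin{equation}\label{concl}
a_*\le m_1-m_2 .
\end{equation}

\medskip\noindent\textbf{Amplitudes.}
Let $U$ be an open set, $\mu$ a large parameter and $0\le\delta<1$. We write $a\in S_\delta^m$ for a family of smooth functions, indexed by $\mu$ and supported in a fixed compact subset of $U$, such that $|\partial^\beta a|\le C_\beta\mu^{m+\delta|\beta|}$ for all $\beta$. A linear operator $\cD$, which may depend on $\mu$, is called \emph{small} if it maps $S_\delta^m$ into $S_\delta^{m-(1-\delta)}$ for every $m$. In that case $1+\cD$ can be inverted to any order: for $g\in S_\delta^m$,
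\begin{equation}\label{neu}
a=\sum_{j<J}(-\cD)^jg\in S_\delta^m,\qquad(1+\cD)a-g\in S_\delta^{m-J(1-\delta)} .
\end{equation}

Next let $0<\delta<1$ and $\mu=h^{-1/\delta}$. Let $\phi$ be a real function on $U$. Let $r$ be bounded uniformly in $h$ and supported in a fixed compact subset of $U$. Fix a real smooth bump $\eta$ supported in the unit ball, with $\eta(0)=1$. If the nodes $p_n$ are separated by a multiple of $h$ and $c_1$ is small, then
\begin{equation}\label{cancel}
g=-\sum_nr(p_n)e^{-i\mu\phi(p_n)}\,\eta\Big(\frac{\,\cdot-p_n}{c_1h}\Big)\in S_\delta^0,\qquad r+e^{i\mu\phi}g=0\ \text{ at every node},
\end{equation}
because the bumps have disjoint supports.

\medskip\noindent\textbf{Interface layers.}
Choose smooth coordinates $\xi\in\mathcal O\subset\R^{d-1}$ on a small piece of $\Gamma_s$, extending to $\overline{\mathcal O}$, and put $U=(0,T)\times\mathcal O$. Set
\begin{equation}\label{phase}
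\begin{gathered}
\tau_0=\tfrac12\inf|\nabla_\Gamma\xi_1|>0,\qquad\tau\in\{0,\tau_0\},\qquad\phi=\tau t+\xi_1,\\
\kappa_f=|\nabla_\Gamma\xi_1|,\qquad\kappa_s=(\kappa_f^2-\tau^2)^{1/2}.
\end{gathered}
\end{equation}
Lemma \ref{layer} in the Appendix provides approximate solutions $B_fa$ and $B_sa$ of the heat and wave equations, with trace $e^{i\mu\phi}a$. Since $\nu$ points from the fluid into the structure,
\[
\partial_\nu B_fa=\mu e^{i\mu\phi}\kappa_f(1+\cD_f)a,\qquad\partial_\nu B_sa=-\mu e^{i\mu\phi}\kappa_s(1+\cD_s)a,
\]
with small operators $\cD_f,\cD_s$. For $a\in S_\delta^m$ and $J$ large, define
\begin{equation}\label{pair}
w=B_sa,\qquad u=B_f\cT a,\qquad\cT=-\sum_{j<J}(-\cD_f)^j\,\frac{\kappa_s}{\kappa_f}\,(1+\cD_s).
\end{equation}
The operator $\cT$ preserves each class $S_\delta^m$. The boundary and initial residuals of this pair vanish. By Lemma \ref{layer} and \eqref{neu}, the residuals $\cR_u$, $\cR_w$, $\cR_{IF2}$ are $O(\mu^{m-N})$, where $N$ can be prescribed arbitrarily. The remaining residual is
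\begin{equation}\label{IF1}
\cR_{IF1}=e^{i\mu\phi}(\cT-\partial_t-i\mu\tau)a .
\end{equation}

\medskip\noindent\textbf{Example 1: the training error.}
Take \eqref{pair} with $\tau=0$, $\delta=0$, frequency $\mu=\lambda$, and a fixed nonzero $a\in C_c^\infty(U)$. All residuals are bounded uniformly in $\lambda$. By Lemma \ref{layer},
\begin{equation}\label{slow}
K\le C\lambda^k,\qquad\cE\ge\|\nabla w\|_{Q_s}\ge c\lambda^{1/2},\qquad\|w\|_{L^2(0,T;H^2)}\le C\lambda^{3/2}.
\end{equation}
The interpolation inequality
\[
\|w\|_{L^2(0,T;H^1)}^{2-\vartheta}\le C\|w\|_{L^2(0,T;H^\vartheta)}\|w\|_{L^2(0,T;H^2)}^{1-\vartheta}
\]
gives $\|w\|_{L^2(0,T;H^\vartheta)}\ge c\lambda^{\vartheta-1/2}$. Dividing the pair by $\log\lambda$ proves (a).

For (b), multiply the pair by $c\lambda^{-k}$ and let all four resolutions tend to zero in \eqref{hyp}. This gives $\lambda^{1/2-k}\le C\lambda^{-ka_0}$, and so $a_0\le1-\frac1{2k}$.

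\medskip\noindent\textbf{Example 2: interface points.}
Let $h=h_{IF}$, $0<\delta<1$, $\mu=h^{-1/\delta}$ and $\lambda=\mu^{(k-1)/k}$. Let $r$ be the residual $\cR_{IF1}$ of the pair in \eqref{slow}. Take $\tau=\tau_0$ and define $g$ by \eqref{cancel}. We have
\[
\cT-\partial_t-i\mu\tau_0=-i\mu\tau_0(1+\cD),\qquad\cD=(i\mu\tau_0)^{-1}(\partial_t-\cT),
\]
and $\cD$ is small. By \eqref{neu} and \eqref{IF1}, there is $a\in S_\delta^{-1}$ whose pair \eqref{pair} has $\cR_{IF1}=e^{i\mu\phi}g+O(\mu^{-N})$. This second pair is $O(\mu^{k-1})$ in $C^k$ and $O(1)$ in $C^1$.

The sum of the two pairs has $K\le C\mu^{k-1}$ and $\cE\ge c\mu^{(k-1)/(2k)}$. Since $\lambda$ and $\mu$ are fixed positive powers of $1/h$, its residuals are as in \eqref{fool} when both layers are built to high enough order. By \eqref{concl}, $\delta a_{IF}\le(k-1)(1-\frac1{2k})$. Now let $\delta\to1$.

\medskip\noindent\textbf{Example 3: boundary points.}
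Let $h=h_{BC}$, $\mu=h^{-1/\delta}$ and $\lambda=\mu^\varepsilon$, with $0<\delta,\varepsilon<1$. Take $w=0$, and apply Lemma \ref{layer} on $\Gamma_f$ with $\tau=0$. Let $u_1=B_fa$ at frequency $\lambda$, for a fixed $a\neq0$. Let $u_2=B_fg$ at frequency $\mu$, where $g$ is given by \eqref{cancel} with $r=u_1|_{\Sigma_f}$. Then $u=u_1+u_2$ vanishes at the boundary nodes, and \eqref{fool} holds with
\[
K\le C\mu^k,\qquad\cE\ge c\lambda^{-1/2}-C\mu^{-1/2}\ge c'\mu^{-\varepsilon/2}.
\]
Hence $\delta a_{BC}\le k+\varepsilon/2$. Letting $\delta\to1$ and $\varepsilon\to0$ gives $a_{BC}\le k$.

\medskip\noindent\textbf{Example 4: interior points.}
Let $h=h_{PDE}$, $\mu=h^{-1/\delta}$, $U=Q_f$, $\phi=x_1$ and $w=0$. Fix a nonzero $u_1\in C_c^\infty(Q_f)$, and define $g$ by \eqref{cancel} with $r=(\partial_t-\Delta)u_1$. We have
\[
(\partial_t-\Delta)(e^{i\mu x_1}a)=\mu^2e^{i\mu x_1}(1+\cD)a,\qquad\cD=\mu^{-2}(\partial_t-\Delta-2i\mu\partial_{x_1}),
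\]
and $\cD$ is small. By \eqref{neu}, there is $a\in S_\delta^{-2}$ for which the left-hand side equals $e^{i\mu x_1}g+O(\mu^{-N})$. Then $u=u_1+e^{i\mu x_1}a$ satisfies \eqref{fool} with $K\le C\mu^{k-2}$ and $\cE\ge c$. Letting $\delta\to1$ gives $a_{PDE}\le k-2$.

\medskip\noindent\textbf{Example 5: initial points.}
Let $h=h_{IC}$ and $u=0$. By the assumption on $T$, there is a cube whose closed $T$-neighborhood lies in $\Omega_s$. Since the nodes are separated, this cube contains at least $ch^{-d}$ disjoint balls $B(x^i,\ell)$, with $\ell=c_1h$, that contain no node. Let $G$ solve
\[
G_{tt}-\Delta G+G=0\ \text{ in }\R^{1+d},\qquad G(0)=0,\qquad G_t(0,x)=\eta(x/\ell),
\]
and put $w(t,x)=\sum_i\epsilon_iG(t,x-x^i)$ with signs $\epsilon_i=\pm1$. By finite speed of propagation, $w$ vanishes near $\Sigma_s$. So the only nonzero residual is $\cR_{IC2}$, and it vanishes at the nodes. By conservation of energy, $\cE^2=T\|w_t(0)\|_{\Omega_s}^2\ge c$ for every choice of signs.

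To bound $K$, we choose the signs independently at random. Write $n_\beta=\max(|\beta|-1,0)$ for a space-time multi-index $\beta$. Plancherel's theorem gives $\|\partial^\beta G(t)\|_{\R^d}\le Ch^{d/2-n_\beta}$. The scaled Sobolev inequality on the disjoint balls $B(x-x^i,\ell)$ then yields
\[
\sum_i|\partial^\beta G(t,x-x^i)|^2\le C\ell^{-d}\sum_{|\beta'|\le d}\ell^{2|\beta'|}\|\partial_x^{\beta'}\partial^\beta G(t)\|_{\R^d}^2\le Ch^{-2n_\beta}.
\]
Fix $q>d+1$. By Khintchine's inequality and Fubini's theorem, the expectation of
\[
\sum_{|\beta|\le k+1}h^{qn_\beta}\|\partial^\beta w\|_{L^q(Q_s)}^q
\]
is at most $C_q$. Fix signs for which the sum is at most $C_q$. For $|\beta|\le k$, the Gagliardo--Nirenberg inequality gives
\[
\|\partial^\beta w\|_{L^\infty}\le C\|\partial^\beta w\|_{L^q}^{1-(d+1)/q}\|\partial^\beta w\|_{W^{1,q}}^{(d+1)/q}\le Ch^{1-k-(d+1)/q}.
\]
By \eqref{concl}, $a_{IC}\le k-1+(d+1)/q$. Letting $q\to\infty$ completes the proof of Theorem \ref{sharp}.\qed

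\section{Appendix}

The first two lemmas are frequency domain forms of classical Rellich estimates; compare \cite{Brown} for the heat equation and \cite{LLT} for the wave equation. We give the proofs because we need constants that are uniform in the half-plane $\Re\zeta\ge1$.

\begin{lemma}\label{heat}
Let $\Re\zeta\ge1$, $f\in L^2(\Omega_f)$ and $g\in L^2(\Gamma_s)$. The problem
\[
\zeta\varphi-\Delta\varphi=f\ \text{ in }\Omega_f,\qquad\partial_\nu\varphi=g\ \text{ on }\Gamma_s,\qquad\varphi=0\ \text{ on }\Gamma_f
\]
has a unique solution in $H^1(\Omega_f)$. With $C$ independent of $\zeta$,
\[
\|\nabla_\Gamma\varphi\|_{\Gamma_s}+|\zeta|^{1/2}\|\varphi\|_{\Gamma_s}+\|\partial_\nu\varphi\|_{\Gamma_f}\le C\big(\|f\|_{\Omega_f}+\|g\|_{\Gamma_s}\big).
\]
\end{lemma}

\begin{proof}
Existence and uniqueness follow from the Lax--Milgram lemma. Put
\[
A=\|f\|_{\Omega_f}+\|g\|_{\Gamma_s},\qquad X^2=|\zeta|\,\|\varphi\|_{\Omega_f}^2+\|\nabla\varphi\|_{\Omega_f}^2 .
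\]
The trace inequality $\|\varphi\|_{\Gamma_s}^2\le C\|\varphi\|_{\Omega_f}\|\varphi\|_{H^1}$ gives $\|\varphi\|_{\Gamma_s}\le C|\zeta|^{-1/4}X$. Test the equation with $\bar\varphi$. Since $\Re\zeta>0$,
\[
2^{-1/2}X^2\le\big|\zeta\|\varphi\|_{\Omega_f}^2+\|\nabla\varphi\|_{\Omega_f}^2\big|\le A\big(\|\varphi\|_{\Omega_f}+\|\varphi\|_{\Gamma_s}\big)\le CA|\zeta|^{-1/4}X .
\]
Thus $X\le C|\zeta|^{-1/4}A$ and $\|\varphi\|_{\Gamma_s}\le C|\zeta|^{-1/2}A$.

Use a smooth cutoff to write $\varphi$ as the sum of a function vanishing near $\Gamma_f$ and a function vanishing near $\Gamma_s$. The first has normal derivative in $L^2$, and the second has zero trace. By Theorem \ref{ell}, the identity \eqref{rellich} therefore holds for $\varphi$. The modulus of its right-hand side is at most
\[
C\big(A+|\zeta|^{1/2}X\big)X+CX^2\le CA^2 .
\]
A field $\mathbf m$ that is transversal to $\Gamma_s$ and vanishes near $\Gamma_f$ gives $\|\nabla_\Gamma\varphi\|_{\Gamma_s}\le CA$. A field that is transversal to $\Gamma_f$ and vanishes near $\Gamma_s$ gives $\|\partial_\nu\varphi\|_{\Gamma_f}\le CA$.
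\end{proof}

\begin{lemma}\label{wave}
Let $\Re\zeta\ge1$, $f\in L^2(\Omega_s)$ and $g\in H^1(\Gamma_s)$. The problem
\[
(\zeta^2+1)\psi-\Delta\psi=f\ \text{ in }\Omega_s,\qquad\psi=g\ \text{ on }\Gamma_s
\]
has a unique solution in $H^1(\Omega_s)$. With $C$ independent of $\zeta$,
\[
\|\partial_\nu\psi\|_{\Gamma_s}\le C\big(\|\nabla_\Gamma g\|_{\Gamma_s}+|\zeta|\,\|g\|_{\Gamma_s}+\|f\|_{\Omega_s}\big).
\]
\end{lemma}

\begin{proof}
Put $\gamma=\Re\zeta$ and $X^2=|\zeta|^2\|\psi\|_{\Omega_s}^2+\|\psi\|_{H^1(\Omega_s)}^2$. Then
\[
\Re\big[\bar\zeta\big(\zeta^2\|\psi\|_{\Omega_s}^2+\|\psi\|_{H^1(\Omega_s)}^2\big)\big]=\gamma X^2,
\]
so the Lax--Milgram lemma gives a unique solution. By Theorem \ref{ell}(a), $J=\|\partial_\nu\psi\|_{\Gamma_s}$ is finite. Let $A$ be the sum of the three norms on the right of the claimed estimate. Testing with $\bar\zeta\bar\psi$ gives $\gamma X^2\le AX+JA$, and hence
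\begin{equation}\label{gX}
\gamma X^2\le A^2+2JA .
\end{equation}
Use \eqref{rellich} with $\mathbf m\cdot n\ge c>0$ and $\Delta\psi=(\zeta^2+1)\psi-f$. The term containing $\zeta^2$ is
\[
\Re(\zeta^2)\int_{\Omega_s}\mathbf m\cdot\nabla|\psi|^2-2\Im(\zeta^2)\,\Im\int_{\Omega_s}\psi\,\mathbf m\cdot\nabla\bar\psi .
\]
By the divergence theorem, the first summand is $O(A^2+X^2)$. Since $|\Im(\zeta^2)|\le2\gamma|\zeta|$, the second is $O(\gamma X^2)$. The other volume terms are $O(A^2+X^2)$. With \eqref{gX}, we find
\[
J^2\le C(A^2+JA+\gamma X^2)\le C(A^2+JA),
\]
and so $J\le CA$.
\end{proof}

The last lemma is a standard boundary layer expansion, adapted to the classes $S_\delta^m$. We use the notation \eqref{phase} on a coordinate patch of a smooth boundary $\Gamma\in\{\Gamma_s,\Gamma_f\}$, and $y$ denotes the distance to $\Gamma$. On the fluid side, let $\cL=\partial_t-\Delta$ and $\kappa=\kappa_f$. On the structure side, let $\cL=\partial_t^2-\Delta+1$ and $\kappa=\kappa_s$. In Section \ref{opt}, the subscripts $f$ and $s$ on $B$ and $\cD$ indicate the side.

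\begin{lemma}\label{layer}
Fix $\delta\in[0,1)$, $N>0$ and a small $y_0>0$. There are a linear operator $B$ and a small operator $\cD$, both depending on $\mu$, with the following properties. For every $m$ and every $a\in S_\delta^m$, the function $Ba$ is smooth and vanishes unless $(t,\xi)\in\operatorname{supp}a$ and $y\le y_0$. Moreover:
\begin{enumerate}
\item[(a)] $\cL Ba=O(\mu^{m-N})$ uniformly, and $|\partial^\beta Ba|\le C_\beta\mu^{m+|\beta|}e^{-c\mu y}$ for all $\beta$;
\item[(b)] on $\Gamma$, we have $Ba=e^{i\mu\phi}a$ and $\partial_yBa=-\mu e^{i\mu\phi}\kappa(1+\cD)a$;
\item[(c)] if $a\ne0$ does not depend on $\mu$, then $\|Ba\|_{L^2}\ge c\mu^{-1/2}$ and $\|\nabla Ba\|_{L^2}\ge c\mu^{1/2}$ for large $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the normal coordinates $(\xi,y)$,
\[
\Delta=\partial_y^2+b^0\partial_y+\sum_{j,l}g^{jl}\partial_{\xi_j}\partial_{\xi_l}+\sum_jb^j\partial_{\xi_j},
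\]
with smooth coefficients and $g^{11}(\xi,0)=\kappa_f^2$. Put $Y=\mu y$, and expand the coefficients in $y=Y/\mu$ to an order $J\ge2$. For $F=F(t,\xi,Y)$, this gives
\[
\cL(e^{i\mu\phi}F)=\mu^2e^{i\mu\phi}\Big(-\partial_Y^2+\kappa^2+\sum_{l=1}^J\mu^{-l}\cL_l+\mu^{-J-1}\cL'\Big)F .
\]
Each $\cL_l$ is independent of $\mu$, has order at most $\min(l,2)$ in $(t,\xi)$, and has coefficients smooth in $\xi$ and polynomial in $Y$. The operator $\cL'$ has order at most two and coefficients that are $O((1+Y)^{J+1})$.

For a polynomial $\Pi$ in $Y$,
\[
(-\partial_Y^2+\kappa^2)(\Pi e^{-\kappa Y})=(2\kappa\Pi'-\Pi'')e^{-\kappa Y}.
\]
The map $\Pi\mapsto2\kappa\Pi'-\Pi''$ is a bijection from the polynomials vanishing at $0$ onto all polynomials. Its inverse depends smoothly on $\kappa\ge c>0$. Starting from $F_0=ae^{-\kappa Y}$, we can therefore solve successively
\[
(-\partial_Y^2+\kappa^2)F_j=-\sum_{l=1}^j\cL_lF_{j-l},\qquad F_j=\Pi_je^{-\kappa Y},\qquad\Pi_j|_{Y=0}=0,\qquad1\le j\le J.
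\]
By induction, each coefficient of $\Pi_j$ is a differential operator of order at most $j$, independent of $\mu$, applied to $a$. Hence
\begin{equation}\label{Fj}
|\partial_{t,\xi}^\beta\partial_Y^nF_j|\le C\mu^{m+\delta(j+|\beta|)}e^{-cY}.
\end{equation}
Let $\chi(y)$ be a cutoff equal to $1$ near $0$ and vanishing for $y\ge y_0$. Define
\[
Ba=e^{i\mu\phi}\chi(y)\sum_{j=0}^J\mu^{-j}F_j(t,\xi,\mu y),\qquad
\cD a=-\kappa^{-1}\sum_{j=1}^J\mu^{-j}\partial_Y\Pi_j|_{Y=0}.
\]
Then $\cD$ is small, (b) holds, and \eqref{Fj} gives the derivative bounds in (a).

The terms of $\cL Ba$ that contain a derivative of $\chi$ are exponentially small. Up to the factor $e^{i\mu\phi}\chi$, the other terms that do not cancel are $\mu^{2-l-j}\cL_lF_j$ with $l+j>J$, and $\mu^{1-J-j}\cL'F_j$. By \eqref{Fj}, they are all $O(\mu^{m+3-(1-\delta)J})$. This proves (a) when $J$ is large.

Finally, if $a$ is fixed, then \eqref{Fj} holds with $m=\delta=0$. So
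\[
Ba=e^{i\mu\phi}ae^{-\kappa\mu y}+O(\mu^{-1}e^{-c\mu y}),\qquad
\partial_yBa=-\mu\kappa e^{i\mu\phi}ae^{-\kappa\mu y}+O(e^{-c\mu y})
\]
for $y\le y_0$, and integration gives (c).
\end{proof}

\end{document}
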